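# How Far Beyond Gaussianity Does Valid Heteroskedasticity Robust Testing Extend?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher and Preinerstorfer construct smallest size-controlling critical values for heteroskedasticity robust Wald tests under Gaussian errors, and observe that these remain valid for Gaussian scale mixtures. We prove a converse. Let the errors be arbitrary rescalings of a strictly stationary sequence without an atom at zero. For each of the statistics HC0–HC4 and HC0R–HC4R, the Gaussian critical values are valid at all levels and in all testing problems if and only if the sequence is a Gaussian scale mixture. For every other ergodic sequence, such as Gaussian GARCH(1,1) or i.i.d. truncated normal errors, the worst-case size is one at every nominal level. The counterexamples test many restrictions, fill an open set of design matrices, and have arbitrarily small leverage. For i.i.d. sequences with mean zero, finite variance, and a bounded density, we determine the order of the worst-case factor by which the Gaussian critical value has to be multiplied. It is at most one for scale mixtures, and otherwise it grows linearly in the number of restrictions.

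## 1 Introduction

Heteroskedasticity robust Wald tests can overreject severely when they are used with asymptotic critical values. Pötscher and Preinerstorfer (2023), henceforth PP, therefore propose the smallest critical value that controls size under all forms of heteroskedasticity. They prove that it exists for generic design matrices, and they provide software for computing it.

The computation assumes Gaussian errors. Section 7.1 of PP shows that the same number is valid for elliptically symmetric errors, and for Gaussian errors multiplied by random scales independent of them. For many further distributions a size-controlling critical value still exists, but it may differ from the Gaussian one; see also Appendix E of Pötscher and Preinerstorfer (2018). Two questions thus remain. For which error distributions is the Gaussian critical value valid? And when it is not, how far off can it be?

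Related finite-sample results also rest on Gaussianity or on mixtures of it. This applies to the results on one- and two-sample $t$-tests in Bakirov and Székely (2005) and Ibragimov and Müller (2010, 2016), and to the Cauchy bound for jackknife $t$-ratios in Hansen (2025). Pötscher and Preinerstorfer (2024) sharpen the existence conditions of PP for a single restriction.

Results for location models give some reason to hope for a much larger domain of validity. Efron (1969) and Székely (2006) study the $t$-test under symmetry alone, and Pinelis (1994) does so for Hotelling's test. Benjamini (1983) proves that the $t$-test is conservative for long-tailed symmetric distributions at sufficiently large critical values. Basu and DasGupta (1995) treat symmetric unimodal distributions. For the classical $F$-test with random regressors, Xia et al. (2026) show that size is nearly correct if either the errors or the regressors are nearly rotationally invariant. We know of no earlier converse to the scale mixture argument for heteroskedasticity robust tests.

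In the present paper we show that, among stationary sequences without an atom at zero, the class identified in PP cannot be enlarged by a single element if validity is required in all testing problems. Fix any such sequence that is ergodic and is not a Gaussian scale mixture. For every large number $q$ of restrictions we construct testing problems in which the Gaussian critical value is $O(q)$. Under the given sequence and a suitable form of heteroskedasticity, however, the test statistic is at least of order $q^2$ with probability close to one (Theorem 4.1). The design matrices satisfy the conditions of PP, and their leverage can be made arbitrarily small while the number of regressors stays fixed.

This differs from impossibility results in the tradition of Bahadur and Savage (1956), where an unfavorable distribution is chosen after the test. Here the distribution is fixed first. It may be symmetric, bounded, and as close to the normal as one likes.

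We also show that the gap of order $q$ is the largest possible for i.i.d. sequences with mean zero, finite variance, and a bounded density. Multiplying the Gaussian critical value by a constant times $q$ then restores validity for every design matrix (Theorem 4.3).

Section 2 fixes notation, and Section 3 explains the idea of the construction. Section 4 contains the main results and some examples. Section 5 replaces the normal by other reference distributions. It also shows that the characterization fails if only single restrictions are tested at a fixed level below $1/2$. Section 6 concludes. Proofs are given in Appendices A and B.

## 2 Framework

We work with the model
$$\mathbf Y=X\beta+\mathbf U,\qquad \mathbf U=s\circ\mathbf z:=(s_1\mathbf z_1,\dots,s_n\mathbf z_n)'.$$
Here $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$, and the vector of scales $s\in(0,\infty)^n$ is unknown and unrestricted. The sequence $\mathbf z=(\mathbf z_t)_{t\ge1}$ has a given distribution with $P(\mathbf z_t=0)=0$ for all $t$. The null hypothesis is $R\beta=r$, where $R$ is $q\times k$ of rank $q\geq 1$. We refer to $(X,R)$ as a *testing problem*.

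Unless stated otherwise, $\zeta=(\zeta_t)_{t\geq1}$ is an i.i.d. standard normal sequence. The model of PP is the case $\mathbf z=\zeta$. We call $\mathbf z$ a *scale mixture of $\zeta$*, or a *Gaussian scale mixture*, if it is distributed as $(\rho_t\zeta_t)_{t\ge1}$ for a sequence $(\rho_t)$ of positive random variables that is independent of $\zeta$. The $\rho_t$ may depend on each other in any way.

Let $\mathfrak M=\operatorname{span}(X)$ and $\mathfrak M_0^{lin}=\{X\beta:R\beta=0\}$, and write $\Pi_{\mathcal L}$ for the orthogonal projection onto a subspace $\mathcal L$. Under the null, the statistics we consider depend on the data only through the error vector $u$. They are then given by
$$T(u)=(Fu)'\,\Omega(u)^{-1}Fu,\qquad \Omega(u)=F\operatorname{diag}(d_1\check u_1^2,\dots,d_n\check u_n^2)F', \tag{1}$$
where $F=R(X'X)^{-1}X'$, and where $T(u)=0$ if $\Omega(u)$ is singular. The vector $\check u$ is either the unrestricted residual $\Pi_{\mathfrak M^\perp}u$ or the restricted residual $\Pi_{(\mathfrak M_0^{lin})^\perp}u$.

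Denote the diagonal elements of $\Pi_{\mathfrak M}$ by $h_{tt}$. The statistics HC0–HC4 use unrestricted residuals and, respectively, the weights
$$d_t=1,\quad \frac n{n-k},\quad (1-h_{tt})^{-1},\quad (1-h_{tt})^{-2},\quad (1-h_{tt})^{-\min(nh_{tt}/k,\,4)}.$$
The statistics HC0R–HC4R use restricted residuals, with $\mathfrak M_0^{lin}$ and $k-q$ replacing $\mathfrak M$ and $k$ in the weights. Undefined weights are set to one. We call these the *ten statistics*. For all of them $1\le d_t\le2$ holds if $\max_t h_{tt}\le1/8$.

Let $\mathcal V=\operatorname{span}(F')$, which is the orthogonal complement of $\mathfrak M_0^{lin}$ in $\mathfrak M$. If $\Omega(u)$ is nonsingular, and in particular if $\check u$ has no zero coordinate, then
$$T(u)=\max_{v\in\mathcal V\setminus\{0\}}\frac{(v'u)^2}{\sum_t d_tv_t^2\check u_t^2}. \tag{2}$$
Since $\det\Omega(u)$ is a polynomial, either $\Omega(u)$ is nonsingular almost everywhere or $T\equiv0$. We exclude the latter case throughout.

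For $0<\alpha<1$ define
$$\operatorname{size}_{\mathbf z}(C)=\sup_{s\in(0,\infty)^n}P\big(T(s\circ\mathbf z)\ge C\big),\qquad C_{\mathbf z}(\alpha)=\inf\{C:\operatorname{size}_{\mathbf z}(C)\le\alpha\}.$$
For Gaussian $\zeta$ we write $C_\Diamond(\alpha)$ instead of $C_\zeta(\alpha)$. This is the critical value proposed in PP.

We call a testing problem *regular* if neither $\Pi_{\mathfrak M^\perp}$ nor $\Pi_{(\mathfrak M_0^{lin})^\perp}$ has a zero entry. Then $\Omega$ is nonsingular at every standard basis vector. Moreover, $T$ is not constant on the set where $\Omega$ is nonsingular, since it vanishes at the columns of $\Pi_{\mathfrak M^\perp}$. The sufficient conditions of Theorems 5.1 and 6.4 in PP therefore hold. By these theorems, $C_\Diamond(\alpha)$ is finite and itself controls size under Gaussianity.

## 3 Some intuition on why the error distribution matters even without leverage

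This section is heuristic. Group the observations into the edges of an electrical network, and choose the tested regressors so that $\mathcal V$ is the space of flows. The denominator in (2) is then the energy of a flow, the resistance of an edge being its residual sum of squares.

Nuisance regressors carry the errors of a few observations, which we call sensors, into the residuals of the others. Small leverage does not prevent this, because the sensors may have very large variances. Write $\theta=(\theta_0,\dots,\theta_m)$ for the rescaled sensor errors. We can make the resistance of an edge the square of any prescribed linear form in $\theta$.

Our circuit has three parts, connected in series.

* The *sources* are parallel edges, their number being of order $q$. Source $j$ has voltage $w_j$, its own error, and resistance $(w_j-\theta_0)^2$. The best source has resistance of order $\theta_0^2/q^2$. On its own it would make $T$ of order $q^2$, whatever the error distribution.
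* The *checker* has resistance $O(\theta_0^2/q^2)$ if $\theta$ looks like a stretch of $\mathbf z$. Its resistance is at least of order $\theta_0^2/q$ if $\theta$ looks like independent normal variables with arbitrary variances. These two cases can be told apart because $\mathbf z$ is not a scale mixture.
* The *guard* is one edge whose resistance becomes large if other observations are given enough variance to imitate the sensors.

Under Gaussianity either the checker or the guard keeps $T$ of order $q$. Under $\mathbf z$ neither does.

Bounding resistances by paths and cuts is classical; see Doyle and Snell (1984). Expressing "and" and "or" by series and parallel connections goes back to Shannon (1938).

## 4 Results on the validity of Gaussian critical values

**Theorem 4.1.** *Suppose $\mathbf z$ is strictly stationary and is not a scale mixture of $\zeta$. Then there is a number $p\in(0,1]$, equal to $1$ if $\mathbf z$ is ergodic, with the following property.*

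*For every $\varepsilon\in(0,p)$ there are $m,q_0\in\mathbb N$ and $c_1,c_2\in(0,\infty)$ for which the following holds. Let $q\ge q_0$ and $h>0$, and put $k=q+m+3$ and $R=(I_q:0)$. For every sufficiently large $n$ there are a nonempty open set $\mathcal X\subseteq\mathbb R^{n\times k}$ and a vector $s^*\in(0,\infty)^n$ such that, for every $X\in\mathcal X$ and each of the ten statistics:*

*(a) $X$ has rank $k$, the problem $(X,R)$ is regular, and $\max_th_{tt}<h$;*

*(b) $\operatorname{size}_\zeta(c_1q)\le\varepsilon$;*

*(c) $P\big(T(s^*\circ\mathbf z)\ge c_2q^2\big)\ge p-\varepsilon$.*

*The set $\mathcal X$ contains a matrix whose last column is an intercept.*

The theorem requires no moments and no density of $\mathbf z$. It leads to the following characterization, in which Part (a) is the observation in Section 7.1(iv) of PP.

**Corollary 4.2.** *Let $\mathbf z$ be strictly stationary, and fix one of the ten statistics.*

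*(a) If $\mathbf z$ is a Gaussian scale mixture, then $\operatorname{size}_{\mathbf z}(C)\le\operatorname{size}_\zeta(C)$ for every $C$ and every testing problem.*

*(b) Otherwise, there are $\alpha\in(0,1)$ and a regular testing problem with $\operatorname{size}_{\mathbf z}(C_\Diamond(\alpha))>\alpha$.*

*(c) Suppose $\mathbf z$ is ergodic and is not a Gaussian scale mixture. Then, for every $\alpha\in(0,1)$ and every positive sequence $K_q=o(q)$,*
$$\lim_{q\to\infty}\ \sup\ \operatorname{size}_{\mathbf z}\big(K_qC_\Diamond(\alpha)\big)=1,$$
*where the supremum extends over the regular testing problems with $q$ restrictions.*

By Part (c), neither a smaller nominal level nor a safety factor of order $o(q)$ repairs the test. The next theorem gives conditions under which a factor of order $q$ does.

**Theorem 4.3.** *Let $\mathbf z$ be i.i.d. with mean zero, variance one, and a density bounded by $\bar f$. For every $\alpha\in(0,1)$ there is a finite $K$, depending only on $\alpha$ and $\bar f$, such that*
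$$C_{\mathbf z}(\alpha)\le Kq\,C_\Diamond(\alpha)$$
*holds for every testing problem and every statistic of the form (1) with positive nonrandom weights.*

For a given statistic, let $\Gamma_q(\alpha)$ be the supremum of $C_{\mathbf z}(\alpha)/C_\Diamond(\alpha)$ over all testing problems with $q$ restrictions and $C_\Diamond(\alpha)<\infty$. The denominator is positive by (11) in Appendix B.

**Corollary 4.4.** *Let $\mathbf z$ be as in Theorem 4.3, and fix $\alpha\in(0,1)$ and one of the ten statistics. If $\mathbf z$ is a Gaussian scale mixture, then $\Gamma_q(\alpha)\le1$ for every $q$. Otherwise*
$$0<\liminf_{q\to\infty}\Gamma_q(\alpha)/q\le\sup_q\Gamma_q(\alpha)/q<\infty .$$

**Remark 4.5.** *(Scope)* These are worst-case statements. The design matrices in Theorem 4.1 depend on the distribution of $\mathbf z$, the number $q_0$ may be very large, and the scales $s^*$ are very unequal. We make no claim about typical designs or about models with bounded variance ratios. On the other hand, $\mathcal X$ is open and $k$ does not depend on $h$. The problem can thus be removed neither by discarding a null set of designs nor by requiring $\max_th_{tt}$ or $k/n$ to be small.

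### 4.1 Some examples

**Example 4.1.** *(Independent errors)* An i.i.d. sequence is a Gaussian scale mixture precisely if its marginal distribution is a scale mixture of centered normals. Such a distribution is symmetric and unimodal, has unbounded support, and has kurtosis at least three whenever its fourth moment is finite. Hence Corollary 4.2(c) applies to every distribution without an atom at zero that is asymmetric, is bounded, or has kurtosis below three. It applies, for instance, to the normal distribution conditioned on $[-a,a]$, however large $a$ is.

**Example 4.2.** *(Gaussian GARCH errors)* Let $(\mathbf z_t)_{t\in\mathbb Z}$ be the strictly stationary solution of
$$\mathbf z_t=\sigma_t\zeta_t,\qquad \sigma_t^2=a_0+a_1\mathbf z_{t-1}^2+a_2\sigma_{t-1}^2,$$
where $a_0,a_1>0$, $a_2\ge0$, and $a_1+a_2<1$. It is ergodic (Nelson, 1990), and iterating the recursion shows that $\sigma_t$ is a function of $(\mathbf z_j)_{j<t}$. Each $\mathbf z_t$ is a scale mixture of normals, but the sequence is not a Gaussian scale mixture.

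To see this, suppose it were. By stationarity, every finite stretch of the two-sided sequence would be a scale mixture. Conditioning on the scales then gives, for all $b,x>0$,
$$P(G,\ |\mathbf z_0|\le1,\ |\mathbf z_1|>x)\ \ge\ P(G,\ b\le|\mathbf z_0|\le b+1,\ |\mathbf z_1|>x)$$
for every event $G$ depending on finitely many $\mathbf z_j$ with $j<0$. A monotone class argument extends this to $G=\{\sigma_0^2\le c\}$, where we choose $c$ with $P(G)>0$.

The left-hand side is at most $P((a_0+a_1+a_2c)\zeta_1^2>x^2)$. The right-hand side is at least $P((a_0+a_1b^2)\zeta_1^2>x^2)$ times a positive number not depending on $x$. Choosing $b$ with $a_1b^2>a_1+a_2c$ and letting $x\to\infty$ gives a contradiction.

The worst-case size is therefore one for every $a_1>0$. In contrast, the tests are valid under Gaussian stochastic volatility whenever the volatility process is independent of $\zeta$.

## 5 Generalizations and limitations

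### 5.1 Other reference distributions

One might try to gain robustness by computing the critical value under a different distribution.

**Theorem 5.1.** *Theorem 4.1 remains true if $\zeta$ is any i.i.d. sequence with a symmetric density $g$ satisfying $\sup_x|x|g(x)<\infty$.*

The conditioning argument behind Corollary 4.2(a) does not use normality either. Thus critical values that control size under such a $\zeta$ do so under a stationary $\mathbf z$, at all levels and in all testing problems, if and only if $\mathbf z$ is a scale mixture of $\zeta$. For example, by Khinchine's representation of unimodal distributions, calibrating under the uniform distribution covers exactly those i.i.d. sequences whose marginal is symmetric and unimodal (and has no atom at zero).

### 5.2 A single restriction

Joint hypotheses cannot be dispensed with in Corollary 4.2(c).

**Proposition 5.2.** *Let $0<\alpha<1/2$ and $0<a\le\alpha/(1+1/\cos(\pi\alpha))$. Let $\mathbf z$ be i.i.d. and symmetric with $\mathbb E e^{-t|\mathbf z_1|}=e^{-t^a}$ for $t\ge0$. Then $\mathbf z$ is not a Gaussian scale mixture. Nevertheless, for $q=1$ and every statistic of the form (1), $\operatorname{size}_\zeta(C)\le\alpha$ for Gaussian $\zeta$ implies $\operatorname{size}_{\mathbf z}(C)\le\alpha$.*

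These errors have extremely heavy tails. We do not know a description of all distributions for which the Gaussian critical values are valid when $q=1$.

## 6 Conclusion

Among stationary error sequences without an atom at zero, the Gaussian scale mixtures are exactly those for which the critical values of PP are valid at every level and in every testing problem. For i.i.d. errors with mean zero, finite variance, and a bounded density, the worst-case cost of leaving this class is a factor of order $q$. A validity result that retains the Gaussian critical values for a larger class of ergodic sequences has to restrict the hypothesis, the form of heteroskedasticity, or the design. A condition that is met whenever leverage is sufficiently small cannot serve this purpose.

## A Appendix: Proof of Theorems 4.1 and 5.1

In this appendix $\zeta$ is as in Theorem 5.1, which includes the Gaussian case, and $\mathbf z$ is as in Theorem 4.1. We write $\iota$ for a vector of ones of the appropriate length.

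### A.1 Three lemmata

**Lemma A.1.** *There is $p\in(0,1]$, equal to $1$ if $\mathbf z$ is ergodic, such that for every $\eta>0$ there are $m\in\mathbb N$ and an open set $O\subseteq\mathbb R^m$ with*
$$\sup_{s\in\mathbb R^m}P(s\circ\zeta\in O)\le\eta,\qquad P\big((\mathbf z_2,\dots,\mathbf z_{m+1})/\mathbf z_1\in O\big)\ge p-\eta .$$

**Proof:** Let $\mathcal P_l$ be the convex set of laws of $\rho\circ\zeta$, where $\rho$ is a random vector in $[0,\infty)^l$ independent of $\zeta$. Since $P(|\zeta_1|>c)\ge1/2$ for some $c>0$, tightness of a family of vectors $\rho\circ\zeta$ implies tightness of the corresponding $\rho$. Hence $\mathcal P_l$ is weakly closed.

Suppose the law of $(\mathbf z_1,\dots,\mathbf z_l)$ belonged to $\mathcal P_l$ for every $l$. The mixing vectors, padded with zeros, would be tight in $[0,\infty)^{\mathbb N}$. Any weak limit point $\rho$ would represent $\mathbf z$ as $(\rho_t\zeta_t)$, with $\rho_t>0$ almost surely because $\mathbf z_t\neq0$. This has been excluded.

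So the law lies outside $\mathcal P_l$ for some $l$. By the Hahn–Banach theorem and an affine normalization, there is a bounded continuous $f:\mathbb R^l\to\mathbb R$ with
$$\mathbb Ef(s\circ\zeta)\le0\ \text{ for all }s\in[0,\infty)^l,\qquad \mathbb Ef(\mathbf z_1,\dots,\mathbf z_l)>1 .$$
By symmetry of $\zeta$, the first inequality holds for all $s\in\mathbb R^l$. By dominated convergence, the second still holds for $f_\gamma(x)=\min_{1\le c\le\gamma}f(cx)$ if $\gamma>1$ is close enough to one.

By the ergodic theorem, $N^{-1}\sum_{t=2}^{N+1}f_\gamma(\mathbf z_t,\dots,\mathbf z_{t+l-1})$ converges almost surely to a limit whose mean exceeds one. Let $p$ be the probability that this limit exceeds one. Then $p>0$, and $p=1$ in the ergodic case.

Given $\eta$, choose a finite set $\Lambda\subseteq\{\pm\gamma^j:j\in\mathbb Z\}$ such that, with probability at least $1-\eta/2$, some $\lambda\in\Lambda$ satisfies $1\le\lambda/\mathbf z_1\le\gamma$. Put $m=N+l-1$ and
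$$O=\bigcup_{\lambda\in\Lambda}\Big\{x\in\mathbb R^m:\ N^{-1}\sum_{t=1}^Nf(\lambda x_t,\dots,\lambda x_{t+l-1})>1\Big\}.$$
The second claim then holds for all large $N$.

For $x=s\circ\zeta$ the summands have nonpositive means, and summands at distance $l$ or more are independent. Chebyshev's inequality gives $P(s\circ\zeta\in O)\le 2l\operatorname{card}(\Lambda)\|f\|_\infty^2/N$, which is at most $\eta$ for large $N$. $\blacksquare$

For even $L\ge4$ let $\Pi=I_L-\iota\iota'/L$ and $\mathsf e=(1,0,\dots,0)'\in\mathbb R^L$. Let $\psi=L^{-1/2}(1,\dots,1,-1,\dots,-1)'$ have $L/2$ entries of each sign.

**Lemma A.2.** *Let $y\in\mathbb R^L$ have independent, symmetric, almost surely nonzero coordinates. There is a random variable $W\ge0$ with $\mathbb EW=3$ such that, with probability at least $1-6e^{-L/8}$, the following hold simultaneously for all $\mu\in\mathbb R$:*
$$\mu^2\le2\|\Pi(y-\mu\psi)\|^2,\qquad(\iota'y)^2\le2W\|\Pi(y-\mu\psi)\|^2,\qquad(\iota'y-\mu)^2\le2W\|\Pi(y-\mu\mathsf e)\|^2 .$$

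**Proof:** Put $\bar y=(y_2,\dots,y_L)'$ and $W=1+(\iota'y)^2/\|y\|^2+(\iota'\bar y)^2/\|\bar y\|^2$. Conditionally on the absolute values, the signs of the coordinates are independent and uniform. This gives $\mathbb EW=3$. By Hoeffding's inequality, each of
$$(\iota'y)^2\le L\|y\|^2/4,\qquad(\psi'y)^2\le\|y\|^2/4,\qquad(\iota'\bar y)^2\le L\|\bar y\|^2/4$$
fails with probability at most $2e^{-L/8}$. Suppose all three hold. Then
$$\|\Pi(y-\mu\psi)\|^2=\|y\|^2-(\iota'y)^2/L-(\psi'y)^2+(\psi'y-\mu)^2\ge\|y\|^2/2+(\psi'y-\mu)^2.$$
This proves the second claim. It also proves the first, because $\mu^2\le2(\psi'y-\mu)^2+\|y\|^2/2$.

With $a=y_1-\mu$ we have
$$\|\Pi(y-\mu\mathsf e)\|^2=a^2+\|\bar y\|^2-(a+\iota'\bar y)^2/L\ge(a^2+\|\bar y\|^2)/2.$$
The Cauchy–Schwarz inequality gives $(a+\iota'\bar y)^2\le W(a^2+\|\bar y\|^2)$, and the third claim follows. $\blacksquare$

**Lemma A.3.** *For $N\in\mathbb N$ and $\eta>0$ there is $\delta>0$ such that, for all nonzero reals $b_1,\dots,b_N$,*
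$$P\Big(\Big|\sum_tb_t\zeta_t\Big|\le\delta\sum_t|b_t\zeta_t|\Big)\le\eta .$$

**Proof:** Let $N\delta<1$, and write $S_t=\sum_{j\ne t}b_j\zeta_j$. On the event in question, some $t$ satisfies $|b_t\zeta_t+S_t|\le N\delta|b_t\zeta_t|$. Hence
$$|S_t|/(1+N\delta)\le|b_t\zeta_t|\le|S_t|/(1-N\delta).$$
Given $S_t$, this has probability at most $2\sup_x|x|g(x)\cdot\log\frac{1+N\delta}{1-N\delta}$. Sum over $t$ and let $\delta\to0$. $\blacksquare$

### A.2 The network

Let $p$ be as in Lemma A.1, let $\varepsilon\in(0,p)$, and apply that lemma with $\eta=\varepsilon/9$. Choose a compact set $O_0\subseteq O$ with
$$P\big((\mathbf z_2,\dots,\mathbf z_{m+1})/\mathbf z_1\in O_0\big)\ge p-2\eta. \tag{3}$$
Cover $O_0$ by cubes $\prod_{i=1}^m[\xi_{bi},\xi_{bi}+\lambda]$, $b=1,\dots,B$, each of which meets $O_0$. Take the side length $\lambda$ so small that the enlarged cubes $\prod_i[\xi_{bi}-\lambda,\xi_{bi}+2\lambda]$ lie in $O$.

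Choose $A>1$ with $P(1/A\le|\mathbf z_1|\le A)\ge1-\eta$, and put $H=4A^4\log(1/\eta)$. None of these choices depends on $q$.

**Edges.** Let $J$ and $J_0$ be integers with $J\le J_0\le J+Bm$. The edge set $E$ consists of the following elements. Each carries a linear form $\ell_e$ in $\theta=(\theta_0,\dots,\theta_m)$.

* Sources $(0,j)$, $1\le j\le J_0$, with $\ell_e(\theta)=\theta_0$.
* Checker edges $(b,i,j)$, $1\le b\le B$, $1\le i\le m$, $1\le j\le J$, with $\ell_e(\theta)=\big(\theta_i-(\xi_{bi}+j\lambda/J)\theta_0\big)/\lambda$.
* The guard $*$, with $\ell_*=0$.

For $\theta_0\ne0$ put $x=(\theta_1,\dots,\theta_m)/\theta_0$. The choice of the cubes gives two facts.

**(Path)** If $x\in O_0$, there are $b$ and $j(1),\dots,j(m)$ with $|\ell_{(b,i,j(i))}(\theta)|\le|\theta_0|/J$ for all $i$.

**(Cut)** If $x\notin O$, then for every $b$ there is $i(b)$ with $|\ell_{(b,i(b),j)}(\theta)|\ge|\theta_0|$ for all $j$.

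**Flows.** A *flow* is a vector $\phi\in\mathbb R^E$ such that $\tau_b=\sum_j\phi_{(b,i,j)}$ does not depend on $i$ and
$$\sum_j\phi_{(0,j)}=\phi_*=\sum_b\tau_b .$$
These are $B(m-1)+2$ linearly independent constraints. The flows therefore form a space of dimension $J_0+Bm(J-1)+B-1$.

Every sufficiently large $q$ equals this dimension for a suitable pair $(J,J_0)$, which we now fix. Choosing $q_0\ge4$ large enough, we have for $q\ge q_0$
$$J\ge2H,\qquad BJ\le q\le3BmJ,\qquad\operatorname{card}(E)\le2q .$$

**Scales of the sources.** There are nonzero reals $a_1,\dots,a_{J_0}$ with
$$P\Big(\min_j|a_j\mathbf z_{m+1+j}-\mathbf z_1|\le H|\mathbf z_1|/J\Big)\ge1-4\eta . \tag{4}$$
To see this, draw the $a_j$ independently and uniformly from $[-2A^2,2A^2]$, independently of $\mathbf z$. By stationarity and Markov's inequality, with probability at least $1-3\eta$ both $|\mathbf z_1|$ and at least half of the $|\mathbf z_{m+1+j}|$ lie in $[1/A,A]$. Given such a realization, each index $j$ in that half satisfies the inequality in (4) with probability at least $H/(2A^4J)$. The probability that none does is at most $\exp(-H/(4A^4))=\eta$. Fubini's theorem now gives (4).

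Put $\varsigma_{(0,j)}=\operatorname{sign}(a_j)$, and put $\varsigma_e=1$ for all other edges.

### A.3 The design matrix

The construction has three further parameters, to be chosen in this order: an even integer $L\ge16$ with $2/L<h$, a number $M\ge M_0:=\max_e\|\ell_e\|_1\ge1$, and the sample size $n$. We identify $\ell_e$ with its row of coefficients. Put $\psi_e=\Pi\mathsf e$ for sources, and $\psi_e=\psi$ for all other edges.

We first define an $n\times(m+2)$ matrix $Z$ with columns $Z_0,\dots,Z_{m+1}$. Its rows are as follows.

1. *Sensors.* For $i=0,\dots,m$, row $i+1$ has a one in column $i$ and zeros elsewhere.
2. *Cells.* Every edge $e$ has two cells of $L$ observations each. On the first cell, $Z$ equals the $L\times(m+2)$ matrix $\varsigma_e\psi_e\,(\ell_e,1)$. On the second cell, $Z$ is zero. The first observation in the first cell of source $(0,j)$ is given the index $m+1+j$.
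3. *Auxiliary rows.* These are of three kinds.
   * For each row of a first cell, we add the $2^{m+2}-1$ rows obtained by multiplying it entrywise by a sign pattern other than $(1,\dots,1)$.
   * For each $i\le m$, we add two rows with entry $-1/2$ in column $i$, entries $+1$ and $-1$, respectively, in column $m+1$, and zeros elsewhere.
   * We add $L$ copies of each of the $2^{m+2}$ rows $(\pm M,\dots,\pm M,\pm1)$.
4. All remaining rows are zero.

The columns of $Z$ are mutually orthogonal and orthogonal to $\iota$. For $i\le m$ and all $t$ we have $|Z_{ti}|\le M$ and $|Z_{t,m+1}|\le1$. Furthermore,
$$\|Z_i\|^2\ge2^{m+2}LM^2,\qquad\|Z_{m+1}\|^2\ge2^{m+2}L,\qquad|Z_{ti}|\le M|Z_{t,m+1}|\ \text{ unless $t$ is a sensor.} \tag{5}$$

Let $v_e\in\mathbb R^n$ equal $\varsigma_e$ on the first cell of $e$, $-\varsigma_e$ on the second, and zero elsewhere. These vectors are orthogonal to each other, to $\iota$, and to the columns of $Z$. Let the columns of $V$ be a basis of $\{\sum_e\phi_ev_e:\phi\text{ a flow}\}$, and set
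$$X_0=(V:Z:\iota).$$
This matrix has rank $k=q+m+3$, and $\mathcal V=\operatorname{span}(V)$ holds for $R=(I_q:0)$. By orthogonality and (5),
$$h_{tt}\le\frac1{2L}+\frac{m+2}{2^{m+2}L}+\frac1n\le\frac2L .$$
In particular $h_{tt}<h$ and $1\le d_t\le2$.

The entries of $I_n-\Pi_{\operatorname{span}(Z)}$ and of $I_n-\Pi_{\operatorname{span}(Z)}-\Pi_{\mathcal V}$ belong to a finite set that does not depend on $n$. The two residual projections arise by subtracting $1/n$ from every entry. Hence $(X_0,R)$ is regular for large $n$, and (a) holds at $X_0$.

For $u\in\mathbb R^n$ and $i\le m$ put
$$\theta_i=\frac{u_{i+1}}{\|Z_i\|^2},\qquad\hat\theta_i=\frac{Z_i'u}{\|Z_i\|^2},\qquad\omega=\frac{Z_{m+1}'u}{\|Z_{m+1}\|^2},\qquad\Delta=\sum_t|Z_{t,m+1}u_t|,$$
and let $\mu_e=\ell_e(\hat\theta)+\omega$. Note that $\mu_*=\omega$, and that all sources share the value $\mu:=\hat\theta_0+\omega$. From (5) we obtain
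$$|\mu_e-\ell_e(\theta)|\le|\omega|+\frac{M_0\Delta}{LM},\qquad|\omega|\le\frac\Delta L . \tag{6}$$

Let $y_e^+$ and $y_e^-$ be the restrictions of $\varsigma_eu$ to the first and second cell of $e$. On these cells, $\varsigma_e(u-\Pi_{\operatorname{span}(Z)}u)$ equals $y_e^+-\mu_e\psi_e$ and $y_e^-$, respectively. All other regressors are constant on each cell. For both types of residuals and for $v=\sum_e\phi_ev_e$ we therefore have
$$\sum_td_tv_t^2\check u_t^2\ \ge\ \sum_e\phi_e^2D_e,\qquad D_e:=\|\Pi(y_e^+-\mu_e\psi_e)\|^2+\|\Pi y_e^-\|^2 . \tag{7}$$

### A.4 The size under $\zeta$

Let $u=s\circ\zeta$ with arbitrary $s\in(0,\infty)^n$. Let $W_e^\pm$ be the variables that Lemma A.2 associates with $y_e^\pm$. Each of the following four events has probability at least $1-\eta$, uniformly in $s$ and $n$.

(i) *The inequalities of Lemma A.2 hold in all cells.* For this it suffices to choose $L$ with $24qe^{-L/8}\le\eta$.

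(ii) *$\sum_e2(W_e^++W_e^-)\le24q/\eta$.* This is Markov's inequality.

(iii) *$|\mu_e-\ell_e(\theta)|\le2|\omega|$ for all $e$.* The nonzero entries of $Z_{m+1}$ do not depend on $M$ or $n$. By Lemma A.3 there is thus $\delta>0$, not depending on $M$, $n$, or $s$, with $P(|\omega|\ge\delta\Delta)\ge1-\eta$. Choose $M\ge M_0/(L\delta)$ and use (6).

(iv) *$\theta_0\neq0$ and $x=(\theta_1,\dots,\theta_m)/\theta_0\notin O$.* Condition on $\theta_0$ and use Lemma A.1.

We work on the intersection of these events. Let $\phi$ be any flow, and let $v=\sum_e\phi_ev_e$. Put $N_e=\iota'y_e^+-\iota'y_e^--\mu$ for sources, and $N_e=\iota'y_e^+-\iota'y_e^-$ for all other edges. Then
$$v'u=\sum_e\phi_eN_e+\phi_*\mu .$$

Lemma A.2 holds for all shifts simultaneously, so it may be applied with the random shifts $\mu_e$, and with shift zero on the second cells. Together with the Cauchy–Schwarz inequality it gives $N_e^2\le2(W_e^++W_e^-)D_e$. Hence, by (ii),
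$$\Big(\sum_e\phi_eN_e\Big)^2\le\frac{24q}\eta\sum_e\phi_e^2D_e .$$
The lemma also gives $\mu_e^2\le2D_e$ for every edge that is not a source. To bound $\phi_*\mu$ we distinguish two cases.

*Case 1: $|\omega|>|\theta_0|/4$.* By (iii), $|\mu|\le6|\omega|=6|\mu_*|$. Thus $\phi_*^2\mu^2\le72\phi_*^2D_*$.

*Case 2: $|\omega|\le|\theta_0|/4$.* By (iii), $|\mu|\le3|\theta_0|/2$. Let $E_{cut}$ consist of the $BJ\le q$ edges $(b,i(b),j)$ provided by (Cut). They satisfy $|\mu_e|\ge|\theta_0|/2$, and $\phi_*=\sum_{e\in E_{cut}}\phi_e$ holds. Thus
$$\phi_*^2\mu^2\le9q\sum_{e\in E_{cut}}\phi_e^2\mu_e^2\le18q\sum_e\phi_e^2D_e .$$

Since $q\ge4$, the last bound is valid in both cases. By (2) and (7) we obtain $T\le48q/\eta+36q$. With $c_1=96/\eta+72$ we have shown, for the design $X_0$,
$$\sup_{s\in(0,\infty)^n}P\big(T(s\circ\zeta)>c_1q/2\big)\le4\eta . \tag{8}$$

### A.5 The rejection probability under $\mathbf z$

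Define $s^0\in[0,\infty)^n$ by $s^0_{i+1}=\|Z_i\|^2$ for $0\le i\le m$, by $s^0_{m+1+j}=|a_j|$ for $1\le j\le J_0$, and by zero otherwise. Let $u=s^0\circ\mathbf z$. Then $\theta=(\mathbf z_1,\dots,\mathbf z_{m+1})$. Furthermore, $y^+_{(0,j)}=w_j\mathsf e$ with $w_j=a_j\mathbf z_{m+1+j}$, and $u$ vanishes on all other cells.

The random variable $\bar w=\sum_j|w_j|$ does not depend on $L$, $M$, or $n$. We have $\Delta\le\bar w$, and so (6) gives $|\mu_e-\ell_e(\theta)|\le2\bar w/L$. Projecting onto the span of all $v_e$ shows $\|\Pi_{\mathcal V}u\|\le\bar w/\sqrt{2L}$.

By (3) and (4), with probability at least $p-6\eta$ we have $x\in O_0$ and $|w_j-\theta_0|\le H|\theta_0|/J$ for some $j$. On this event, let $\phi$ equal one on the source $(0,j)$, on the guard, and on the $m$ edges provided by (Path). Let it be zero elsewhere. This is a flow, and $v=\sum_e\phi_ev_e$ satisfies
$$|v'u|=|w_j|\ge|\theta_0|/2 .$$

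On the first cell of the chosen source,
$$y_e^+-\mu_e\psi_e=(w_j-\theta_0)\Pi\mathsf e+(\theta_0-\mu)\Pi\mathsf e+(w_j/L)\iota .$$
On the first cells of the other $m+1$ chosen edges, this vector is $-\mu_e\psi$. Writing $\bar u=\iota'u/n$, we obtain for both types of residuals
$$\Big(\sum_tv_t^2\check u_t^2\Big)^{1/2}\le\frac{\sqrt{H^2+m}\,|\theta_0|}J+\Big[\frac{2\sqrt{m+2}}L+\frac2{\sqrt L}\Big]\bar w+\sqrt{2L(m+2)}\,|\bar u| .$$

The second term does not depend on $M$ or $n$, and tends to zero as $L\to\infty$. For fixed $L$ and $M$, the third tends to zero as $n\to\infty$. We may hence choose $L$ (also satisfying (i)), then $M$ as in (iii), and then any sufficiently large $n$, such that the sum of these two terms is smaller than the first term with probability at least $1-\eta$. Consequently, with probability at least $p-7\eta$,
$$(v'u)^2>\frac{J^2}{16(H^2+m)}\sum_tv_t^2\check u_t^2\quad\text{for some }v\in\mathcal V\text{ and both types of residuals.} \tag{9}$$

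The set of vectors $u$ satisfying (9) is open. By Fatou's lemma, (9) holds for $u=s\circ\mathbf z$ with probability at least $p-8\eta$ whenever $s$ is close enough to $s^0$.

For a realization of $\mathbf z$ without zero coordinates, each residual is a nonzero linear function of $s$. By Fubini's theorem we can therefore choose $s^*\in(0,\infty)^n$ close to $s^0$ such that, almost surely, no residual of $s^*\circ\mathbf z$ vanishes. Now (2), (9), $d_t\le2$, and $q\le3BmJ$ give, for the design $X_0$,
$$P\big(T(s^*\circ\mathbf z)>c_2q^2\big)\ge p-8\eta,\qquad c_2=\frac1{288B^2m^2(H^2+m)} . \tag{10}$$

### A.6 Passing to an open set

We now show the dependence on the design by writing $T_X$. The properties in (a) define an open set of matrices. The map $(X,u)\mapsto T_X(u)$ is continuous at $(X_0,u)$ whenever no residual of $u$ under $X_0$ vanishes. Hence (10) and Fatou's lemma give (c) for all $X$ near $X_0$.

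Suppose (b) failed along a sequence $X_\nu\to X_0$. By scale invariance there would be unit vectors $s_\nu\in(0,\infty)^n$ with $P(T_{X_\nu}(s_\nu\circ\zeta)\ge c_1q)>\varepsilon$. Along a subsequence, $s_\nu\to s\ne0$. Since $(X_0,R)$ is regular and the $\zeta_t$ are independent with a density, almost surely no residual of $s\circ\zeta$ under $X_0$ vanishes. Thus
$$T_{X_\nu}(s_\nu\circ\zeta)-T_{X_0}(s_\nu\circ\zeta)\to0\quad\text{almost surely.}$$
This contradicts (8), because $4\eta<\varepsilon$. Intersecting the neighborhoods obtained for the ten statistics completes the proof. $\blacksquare$

## B Appendix: Remaining proofs for Sections 4 and 5

In this appendix $\zeta$ is Gaussian.

**Proof of Corollary 4.2:** Part (a) follows by conditioning on the mixing sequence.

For Part (b), apply Theorem 4.1 with $\varepsilon=\alpha<p/2$ and $q\ge\max(q_0,c_1/c_2)$. Then $C_\Diamond(\alpha)\le c_1q\le c_2q^2$, and so the size under $\mathbf z$ is at least $p-\alpha>\alpha$.

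For Part (c), take any $\varepsilon\in(0,\alpha]$. For all large $q$, the designs of Theorem 4.1 satisfy $K_qC_\Diamond(\alpha)\le K_qc_1q\le c_2q^2$. The size is then at least $1-\varepsilon$. $\blacksquare$

We use the following result (Rudelson and Vershynin, 2015, Theorem 1.2, who derive it from results of Rogozin and Ball). If independent real random variables have densities bounded by $\bar f$, then every linear combination of them whose coefficient vector has Euclidean norm one has a density bounded by $\sqrt2\bar f$. For $\mathbf z$ as in Theorem 4.3, now regarded as a vector in $\mathbb R^n$, it follows that
$$P(|b'\mathbf z-c|\le\tau)\le3\bar f\tau/\|b\|\qquad\text{for all }b\ne0,\ c\in\mathbb R,\ \tau>0.$$

**Lemma B.1.** *Let $\mathbf z$ be as in Theorem 4.3, and put $\kappa=1+108\bar f$. For all $a,b\in\mathbb R^n$ with $\|b\|=1$ and all $\tau>0$,*
$$\mathbb E\big[(a'\mathbf z)^2\,\mathbf 1(|b'\mathbf z|\le\tau)\big]\le\kappa\tau\|a\|^2 .$$

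**Proof:** The claim is trivial for $\tau\ge1$, so let $\tau<1$ and write $G=\{|b'\mathbf z|\le\tau\}$. For an index set $S$, let $a_S$ be $a$ with the coordinates outside $S$ set to zero. If $\|b_{S^c}\|^2\ge1/3$, conditioning on $(\mathbf z_t)_{t\in S}$ gives, for every $a$,
$$\mathbb E[(a_S'\mathbf z)^2\mathbf 1_G]\le6\bar f\tau\|a_S\|^2.$$

If $\max_tb_t^2\le1/3$, there is $S$ such that both $\|b_S\|^2$ and $\|b_{S^c}\|^2$ are at least $1/3$. The expectation in the lemma is then at most $12\bar f\tau\|a\|^2$.

Otherwise we may assume $b_1^2>1/3$, and we take $S=\{2,\dots,n\}$. On $G$ we have $\mathbf z_1^2\le6(1+(b_S'\mathbf z)^2)$. Hence $\mathbb E[\mathbf z_1^2\mathbf 1_G]\le6(3\bar f\tau+6\bar f\tau)=54\bar f\tau$. The claim follows from $(a'\mathbf z)^2\le2a_1^2\mathbf z_1^2+2(a_S'\mathbf z)^2$. $\blacksquare$

**Proof of Theorem 4.3:** Fix $s$, and let $u$ be either $s\circ\zeta$ or $s\circ\mathbf z$. Second moments are the same in both cases. In particular, $\bar\Omega=\mathbb E\Omega(u)$ is the same positive definite matrix. Put
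$$S=\bar\Omega^{-1/2}Fu,\qquad Q=\bar\Omega^{-1/2}\Omega(u)\bar\Omega^{-1/2},\qquad\nu=\mathbb E\|S\|^2>0 .$$
Then $T=S'Q^{-1}S$ almost surely. Omitting residuals that vanish identically, we can write
$$Q=\sum_ta_ta_t'g_t^2,\qquad\sum_ta_ta_t'=I_q,$$
where the $a_t\in\mathbb R^q$ are nonrandom and $g_t$ is the $t$-th residual divided by its standard deviation.

*The Gaussian case.* The Cauchy–Schwarz inequality gives $T\ge\|S\|^4/S'QS$ and
$$\mathbb E\,S'QS=\sum_t\mathbb E[(a_t'S)^2g_t^2]\le3\nu.$$
Let $\lambda_i$ be the eigenvalues of the covariance matrix of $S$, which sum to $\nu$. For $\gamma>0$,
$$P(\|S\|^2\le\gamma\nu)\le e^{1/2}\,\mathbb Ee^{-\|S\|^2/(2\gamma\nu)}=e^{1/2}\prod_i\Big(1+\frac{\lambda_i}{\gamma\nu}\Big)^{-1/2}\le\sqrt{e\gamma}.$$
Choose $\gamma=\gamma(\alpha)>0$ with $\sqrt{e\gamma}+\gamma<1-\alpha$. With probability greater than $\alpha$ we then have $\|S\|^2>\gamma\nu$ and $S'QS\le3\nu/\gamma$. Therefore, for every $s$,
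$$C_\Diamond(\alpha)\ge\gamma^3\nu/3 . \tag{11}$$

*The case of $\mathbf z$.* Put $\tau=\alpha/(4\kappa q)$ and $Q_\tau=\sum_ta_ta_t'\max(g_t^2,\tau^2)$. In the Loewner order,
$$Q_\tau\ge\tau^2I_q,\qquad Q_\tau-Q\le\tau^2\Big(\sum_t\|a_t\|^2\,\mathbf 1(|g_t|\le\tau)\Big)I_q .$$
The sum in parentheses has mean at most $\kappa\tau q=\alpha/4$. It is thus at most $1/2$ with probability at least $1-\alpha/2$, and in that case $Q\ge Q_\tau/2$.

For every $y\in\mathbb R^q$,
$$(y'S)^2=\Big(\sum_t(a_t'y)(a_t'S)\Big)^2\le y'Q_\tau y\cdot\Xi,\qquad\Xi:=\sum_t\frac{(a_t'S)^2}{\max(g_t^2,\tau^2)} .$$
Hence $T\le2\Xi$ whenever $Q\ge Q_\tau/2$. By Lemma B.1,
$$\mathbb E\,\Xi=\sum_t\int_\tau^\infty2x^{-3}\,\mathbb E\big[(a_t'S)^2\mathbf 1(|g_t|\le x)\big]\,dx\le\frac{2\kappa\nu}\tau=\frac{8\kappa^2q\nu}\alpha .$$
Markov's inequality now gives $P(T\ge32\kappa^2q\nu/\alpha^2)\le\alpha$. In view of (11), the theorem holds with $K=96\kappa^2/(\alpha^2\gamma^3)$. $\blacksquare$

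**Proof of Corollary 4.4:** The claim for mixtures is Corollary 4.2(a), and the upper bound is Theorem 4.3. For the lower bound, apply Theorem 4.1 with $\varepsilon<\min(\alpha,1-\alpha)$. It gives $C_\Diamond(\alpha)\le c_1q$ and $C_{\mathbf z}(\alpha)\ge c_2q^2$. $\blacksquare$

**Proof of Proposition 5.2:** We have $P(|\mathbf z_1|\le x)\le e\,\mathbb Ee^{-|\mathbf z_1|/x}=o(x)$ as $x\downarrow0$. This is impossible for a scale mixture of normals.

For $q=1$, the region $\{T\ge C\}$ coincides up to a Lebesgue null set with $\{u:u'Au\ge0\}$ for a symmetric matrix $A$. Null sets are irrelevant, because positive stable distributions have densities. Suppose the Gaussian size is at most $\alpha$. Then $A\neq0$. Letting all scales but one tend to zero shows that $A_{ii}\le0$ for every $i$.

Next, fix $i\ne j$ and $\delta>0$. Put $s_i=(|A_{ii}|+\delta)^{-1/2}$ and $s_j=(|A_{jj}|+\delta)^{-1/2}$, and let the other scales tend to zero. With $c=|A_{ij}|s_is_j$, Fatou's lemma and symmetry give
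$$P(2c\zeta_i\zeta_j>\zeta_i^2+\zeta_j^2)\le\alpha.$$
For $c>1$ this probability equals $\arccos(1/c)/\pi$. Hence $c\le\lambda:=1/\cos(\pi\alpha)$. Letting $\delta\to0$ gives $|A_{ij}|\le\lambda|A_{ii}A_{jj}|^{1/2}$.

Now let $u=s\circ\mathbf z$ for arbitrary $s$, and put $x_i=|A_{ii}|^{1/2}|u_i|$. Not all $A_{ii}$ vanish, so $\sum_ix_i>0$ almost surely. If $u'Au\ge0$, then $\sum_ix_i^2\le\lambda\sum_{i\ne j}x_ix_j$, that is,
$$\Theta:=\frac{\sum_{i\ne j}x_ix_j}{(\sum_ix_i)^2}\ge\frac1{1+\lambda}.$$
Write $\mathbb Ee^{-tx_i}=e^{-b_it^a}$ and $b=\sum_ib_i>0$. Then $\mathbb E[x_ie^{-tx_i}]=ab_it^{a-1}e^{-b_it^a}$, and by independence
$$\mathbb E\,\Theta=\int_0^\infty t\sum_{i\ne j}\mathbb E\big[x_ix_je^{-t\sum_lx_l}\big]\,dt\le\int_0^\infty a^2b^2t^{2a-1}e^{-bt^a}\,dt=a .$$
By Markov's inequality, the rejection probability is at most $a(1+\lambda)\le\alpha$. $\blacksquare$
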